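# GROWING A NETWORK FROM DATA: NEARLY OPTIMAL SIZE FOR EVERY CHOICE OF BASIS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A network that learns on-line must commit to its nodes before most of the data have been seen. The *Wave-Net* inserts a node whenever its $L^\infty$ error exceeds a threshold, but it comes with no bound on the resulting size. This paper shows that growth of this kind can be made nearly as economical as design in hindsight, for every family of basis functions. One randomized rule, driven by the dual solution of the Chebyshev linear program, attains the best off-line approximation rate of the family, up to logarithmic factors in size and a constant factor in accuracy. The inputs may be produced in closed loop, and the bounded noise may be arbitrary. One logarithmic factor is unavoidable. We also compare with the smallest network, of $s$ nodes, that fits the particular data. For data fixed in advance, the price of growth is then of order $s^2\log N$ with $N$ general basis functions, and of order $s\log J$ with dyadic basis functions on $J$ scales. Both orders are sharp.

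## I. Introduction

How many nodes should a network have, and which ones? Constructive methods leave the answer to the data. Cascade-correlation (Fahlman and Lebiere, 1990) and the resource-allocating network (Platt, 1991) insert a unit when the current model proves inadequate. Koulouris, Bakshi and Stephanopoulos (1995) gave this idea a precise form in their *Wave-Net*. They measure the error in $L^\infty$, refit the weights by linear programming, and insert wavelets until a threshold is met. For a predetermined ladder of spaces, they argue that the insertions eventually stop. They leave open how the grown network compares with a well-chosen one, and whether other basis functions can be grown with any guarantee.

Later work answers parts of this question when the whole target is available. In a Hilbert space, greedy selection of $m$ nodes gives an error of order $m^{-1/2}$ (Jones, 1992; Barron, 1993). Siegel and Xu (2022) proved that the orthogonal greedy algorithm attains the faster rates permitted by the metric entropy of the class. These arguments depend on the geometry of the norm. In $L^\infty$, greedy schemes need not converge (Donahue *et al.*, 1997), and related entropy arguments in Banach spaces lose a power of $m$ (Li and Siegel, 2024). Sharp uniform rates have come instead from discrepancy methods, which thin out a known representation of the target (Dadush *et al.*, 2018; Reis and Rothvoss, 2022; Siegel, 2025). They select all the nodes at once.

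On-line results address neighboring questions. Hanneke *et al.* (2021) predict with sparse votes that may be chosen afresh after each mistake. Liautaud *et al.* (2026) bound the risk of on-line wavelet regression. Goranci *et al.* (2026) select the rows of a matrix irrevocably while preserving its spectrum. We know of no earlier result that relates the size of a grown network to the best approximation rate of an arbitrary family of basis functions.

Our main result, Theorem 2, does this. Section II poses the problem. Section III derives the algorithm and states the theorems, including the limits of what any learner can do. Section IV applies them to wavelets, to ridge networks and to general norms. The appendices contain the proofs.

## II. Formulation of the Growth Problem

### A. Mathematical Description

Let $X$ be any set. A *dictionary* consists of $N\ge2$ functions $\theta_a:X\to[-1,1]$. A *network* on a set $S\subset\{1,\dots,N\}$ of *nodes* is a function $g=\sum_{a\in S}c_a\theta_a$. Its *size* is $|S|$ and its *weight* is $\sum|c_a|$. We write $F_B$ for the set of networks of any size and of weight at most $B$.

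At instant $l$ the data are $Z_l=\{(x_i,y_i):i\le l\}$, and the empirical error is

$$I_l(g)=\max_{i\le l}|y_i-g(x_i)|. \tag{1}$$

Fix $\varepsilon\ge0$ and $B>0$. The data are *admissible* if $I_l(g^*)\le\varepsilon$ for some $g^*\in F_B$. This holds, for example, when the noise is bounded by $\delta$ and the real function lies within $\varepsilon-\delta$ of $F_B$.

*Growth Problem.* Given a margin $0<\eta\le B$, maintain sets $S_1\subset S_2\subset\cdots$ such that, whenever $Z_l$ is admissible, some network on $S_l$ has error at most $\varepsilon+\eta$. Keep $|S_l|$ as small as possible.

Weights may be refitted, but every node ever inserted is counted. Unless stated otherwise, each data point may depend on everything the learner has done, including its earlier random choices. This covers data collected under feedback.

Throughout, $\gamma=\eta/B$, and $C$ denotes a constant that may change between occurrences. Outside Section IV it is absolute.

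### B. Measures of the Richness of a Dictionary

*1. The off-line size.* Let $m^*(\alpha)$ be the least $m$ such that every $f\in F_1$ is within $\alpha$, uniformly on $X$, of a network with at most $m$ nodes. The nodes are chosen with full knowledge of $f$, and the weights are unrestricted. This is the usual best approximation rate of the dictionary. Already for $\varepsilon=0$, no learner can guarantee fewer than $m^*(\gamma)$ nodes, because the data may come from the worst $f$.

*2. The $\ell^1$-dimension.* Let $d(\alpha)$ be the largest size of a set $A$ of nodes such that

$$\Big\|\sum_{a\in A}c_a\theta_a\Big\|_\infty\ge\alpha\sum_{a\in A}|c_a|\quad\text{for all }c. \tag{2}$$

*3. The dual entropy.* Let $U\subset[-1,1]^N$ be the symmetric convex set of all vectors

$$u(a)=\sum_i\mu_i\theta_a(x_i),\qquad \sum_i|\mu_i|\le1, \tag{3}$$

formed from finitely many points $x_i\in X$. Let $\mathcal H(\alpha)$ be the natural logarithm of the least number of sup-norm balls of radius $\alpha$ that cover $U$.

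The algorithm is analyzed through the third quantity. The following lemma, proved by standard arguments in Appendix 1, connects it to the first.

**Lemma 1.** *For $0<\alpha\le1$,*

$$\mathcal H(\alpha)\le C\,[d(\alpha/4)+1]\ln^2(2N/\alpha),\qquad d(\alpha)\le m^*(\alpha/8)\log_2(19N). \tag{4}$$

*Moreover, at least $2^{d(\alpha)}$ balls of radius $\alpha/4$ are needed to cover $F_1$.*

## III. Solution to the Growth Problem

### A. Derivation of the Algorithm

#### 1. The Certificate of Failure

We fit the weights by the Chebyshev linear program with a bound on the total weight. By duality, its value is

$$\min_{\sum_{a\in S}|c_a|\le100B} I_l\Big(\sum_{a\in S}c_a\theta_a\Big)=\max_{\sum|\mu_i|\le1}\Big[\sum_i\mu_iy_i-100B\max_{a\in S}|u(a)|\Big]. \tag{5}$$

Here $u$ is given by Eq. (3) on the data points, and the maximum over an empty $S$ is zero.

Suppose that this value exceeds $\varepsilon+\eta$. Take an optimal $\mu$ and put

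$$\rho=\max_{a\in S}|u(a)|,\qquad h=\frac{\gamma}{\gamma+100\rho}\,u. \tag{6}$$

We call $h$ the *certificate*. If $g^*=\sum c_a^*\theta_a\in F_B$ has error at most $\varepsilon$, then

$$\varepsilon+\eta+100B\rho<\sum_i\mu_iy_i\le\varepsilon+\sum_a|c_a^*|\,|u(a)|.$$

In particular $c^*\ne0$. With $p_a=|c_a^*|/\sum_b|c_b^*|$, we obtain

$$h\in U,\qquad \max_{a\in S}|h(a)|\le\frac{\gamma}{100},\qquad \sum_ap_a|h(a)|>\gamma. \tag{7}$$

The first two properties hold whether or not the data are admissible.

#### 2. Selection of the Node

A certificate is small on the nodes already present and large, on average, on the nodes of $g^*$. It may be larger still on irrelevant nodes. The algorithm therefore keeps a *priority* $w_a$ for each node, which accumulates the evidence of successive certificates. Write $W=\sum_aw_a$.

**Algorithm 1**

*Step 1.* Set $S=\emptyset$ and $w_a=1$ for all $a$.

*Step 2.* When a data point arrives, solve problem (5). If its value is at most $\varepsilon+\eta$, adopt a minimizer and wait for the next point.

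*Step 3.* Otherwise compute the certificate $h$ from Eq. (6).

*Step 4.* While $\sum_aw_a|h(a)|<\gamma W/2$, multiply every $w_a$ by $1+|h(a)|$. Halt if the number of such passes since Step 1 would exceed $(6/\gamma)\ln N$.

*Step 5.* Draw a node $a$ with probability proportional to $w_a|h(a)|$. Add it to $S$, and repeat Step 2 on the same data.

We call each execution of Steps 3–5 a *round*. Apart from the limited number of passes in Step 4, a round costs one linear program and $O(Nl)$ further operations.

The ingredients have separate precedents. Choosing basis functions from a dual solution is column generation (Demiriz *et al.*, 2002). Step 4 is the multiplicative reweighting of Clarkson (1995) and of on-line set cover (Alon *et al.*, 2009). Sampling in proportion to a residual is used for matrices by Deshpande *et al.* (2006). The new element is the proof that their combination finds the right rate without being told anything about the dictionary's structure.

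### B. Size of the Network

**Theorem 1.** *Let $0<\beta<1$. For every dictionary and every data stream, with probability at least $1-\beta$, Algorithm 1 performs at most*

$$64\,(\log_2N)\,\Big\lceil\log_2\frac{34}{\gamma}\Big\rceil\,\Big[\mathcal H\Big(\frac{\gamma}{100}\Big)+\ln\frac{8\log_2N}{\beta}\Big] \tag{8}$$

*rounds over the entire stream. It never halts while the data are admissible.*

Appendix 2 contains the proof. The idea is that every certificate is small on all nodes drawn before it, and so is every signed average of later certificates. If growth continued for long, some such average would be large on many nodes that *could* have been drawn earlier, yet small on all those that *were* drawn. At the relevant resolution $U$ has only $e^{\mathcal H}$ elements, so this coincidence is improbable.

Substituting Eq. (4) in Eq. (8) gives the main result.

**Theorem 2.** *Let $L=\ln(2N/\gamma)$. For every dictionary and every data stream, the following holds with probability at least $1-\beta$. At every instant at which the data are admissible, the network of Algorithm 1 has error at most $\varepsilon+\eta$, weight at most $100B$, and size*

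$$|S_l|\le CL^5\,[m^*(\gamma/3200)+1]+CL^2\ln(1/\beta). \tag{9}$$

*The first term may be replaced by $CL^4\,[d(\gamma/400)+1]$.*

The bound does not depend on the number of data points or on their order. Whenever $m^*(\alpha)$ grows like a power of $1/\alpha$, the grown network has the same exponent. Some logarithmic loss is necessary, even for threshold units in one variable (Appendix 3).

**Theorem 3.** *Let $N=q2^R$, $X=\{0,\dots,N\}$ and $\theta_a(x)=\mathbf 1[x\ge a]$. Then $m^*(\alpha)\le1/\alpha$. For $\varepsilon=0$, $B=1$ and $\eta=1/(3q)$, every learner has expected size at least $q(R+1)/2$ on some admissible stream fixed in advance.*

#### 1. Variations on the Algorithm

The proof of Theorem 1 allows $S$ to contain nodes other than those drawn in Step 5. Any heuristic, such as the lowest-scale rule of the *Wave-Net*, may therefore insert one extra node per round. This at most doubles the bound.

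For the same reason, $B$ need not be known. Start with $B=\eta$. Whenever the algorithm halts, double $B$, reset the priorities and the pass counter, and keep $S$. Allot failure probability $2^{-i}\beta$ to the $i$th run. If the data can be fitted within $\varepsilon$ with weight $B^*\ge\eta$, there are at most $2+\log_2(B^*/\eta)$ runs, all with $B<2B^*$.

#### 2. Error Between the Data Points

The weight bound carries the smoothness of the dictionary over to the model. Suppose that the basis functions have a common modulus of continuity $\omega_\theta$, that the real function $f$ has modulus $\omega_f$, and that the noise is bounded by $\delta$. If every point of $X$ is within distance $r$ of an input, the triangle inequality gives

$$\|f-g\|_\infty\le\varepsilon+\eta+\delta+\omega_f(r)+100B\,\omega_\theta(r).$$

### C. Comparison with the Smallest Network for the Given Data

Theorem 2 compares the learner with the size needed for the hardest function of a given weight. A more demanding comparison is with the smallest network that fits the particular data. For general dictionaries, this squares the size.

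**Theorem 4.** *Consider streams that are fixed in advance.*

*(a) For every dictionary and every $s$, there is a randomized learner with the following property. If some $s$ nodes fit the stream within $\varepsilon$, it keeps its error at most $\varepsilon$, with expected size at most $s+s^2\ln N$.*

*(b) If $s^2\log_2N\le\sqrt N$, there are a dictionary and a random stream that is always fitted within $1/4$ by at most $s$ nodes of total weight one. Every learner that keeps its error below $1$ uses more than $s^2(\log_2N)/1024$ nodes with probability at least $1/2$.*

A multiresolution structure removes this loss almost entirely. Let $X=[0,1)^k$. In the *dyadic dictionary*, each dyadic cube of scale $0,\dots,J$ carries $D$ nodes: the monomials up to a fixed degree, multiplied by the indicator of the cube.

**Theorem 5.** *For the dyadic dictionary with $J\ge1$, a deterministic polynomial-time learner has the following property on every stream. Whenever $Z_l$ can be fitted within $\varepsilon$ by $s$ nodes, its error is at most $\varepsilon$ and its size is at most*

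$$D+3D(D+1)(2\log_2J+3)\,s.$$

*For $k=D=1$, $s$ a power of two and $J\ge2^R+\log_2s$, every learner that keeps its error below $1/2$ has expected size at least $s(R+1)/4$ on some fixed stream fitted exactly by $s$ nodes.*

Appendices 3 and 4 prove these two theorems. A compactly supported spline wavelet with dyadic knots is a combination of a bounded number of dyadic nodes. The learner of Theorem 5 therefore competes with every *Wave-Net* built from such wavelets, although its own nodes are discontinuous.

## IV. Applications of the Algorithm

In this section $\beta$ is fixed, and $C$ may depend on the fixed parameters of the example.

### A. Example 1

Let $X=[0,1]^k$. Take finitely many functions $\psi$ with $|\psi|\le1$ and $\sum_{n\in\mathbb Z^k}|\psi(x-n)|\le C$. Compactly supported wavelets, the Gaussian and the Mexican hat all qualify after normalization. Fix $\sigma>0$ and use the nodes

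$$2^{-j\sigma}\psi(2^jx-n),\qquad 0\le j\le J,$$

with at most $C2^{jk}$ translates at scale $j$. For smooth orthonormal wavelets, the weight corresponds to the norm of the Besov space $B^{k+\sigma}_{1,1}$.

Among any $d$ nodes, at least half have $2^j\ge d^{1/k}/C$. Summing over their scales shows that their average has norm at most $Cd^{-1-\sigma/k}$. Equation (2) then gives $d(\alpha)\le C\alpha^{-k/(k+\sigma)}$, so Algorithm 1 uses at most

$$C\,\gamma^{-k/(k+\sigma)}\,[J+\ln(2/\gamma)]^4$$

nodes. Neither orthogonality nor any condition on the positions of the inputs is required.

For comparison, a ladder of orthonormal wavelets that completes each scale before opening the next can need on the order of $\gamma^{-k/\sigma}$ nodes. This happens when the target is a single fine-scale node.

### B. Example 2

Let $X$ be the unit ball of $\mathbb R^k$. For an integer $q\ge1$, consider the neurons $2^{-q}(v\cdot x+b)_+^q$ with $|v|=1$ and $|b|\le1$. Siegel (2025) proved that every probability mixture of these neurons is uniformly within

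$$C\,m^{-1/2-(2q+1)/(2k)}$$

of a mixture of $m$ neurons.

Take as dictionary a $(\gamma/6400)$-net of the neurons, so that $N\le C\gamma^{-k}$. Apply Siegel's theorem to the positive and negative parts of a network, and move each resulting neuron to the net. This gives $m^*(\gamma/3200)\le C\gamma^{-2k/(k+2q+1)}$.

Data fitted within $\varepsilon$ by any network of these neurons with weight $B$ are admissible for the net at tolerance $\varepsilon+\eta/6400$. Algorithm 1 therefore keeps its error below $\varepsilon+2\eta$ with at most

$$C\,\gamma^{-2k/(k+2q+1)}\ln^5(2/\gamma)$$

neurons. For fixed $k$, its work is polynomial in $l$ and $1/\gamma$. The exponent cannot be improved for networks of bounded weight, even off-line (Siegel and Xu, 2024). Thus basis functions with global support can also be grown at the optimal exponent.

### C. Example 3

Let $\theta_1,\dots,\theta_N$ lie in the unit ball of any normed space. Regard them as functions on the dual unit ball $X$, so that the given norm becomes the sup-norm.

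Fix $f\in F_1$ and run Algorithm 1 with $\varepsilon=0$ and $B=1$. As long as no network on $S$ of weight at most $100$ is within $\gamma$ of $f$, compactness gives finitely many values of $f$ that show this. Presenting them forces another round. By Theorem 2, $f$ is within $\gamma$ of a network of weight at most $100$ and size at most $CL^4[d(\gamma/400)+1]$.

By Lemma 1, this size is at most $CL^4$ times one plus the metric entropy of $F_1$ at radius $\gamma/1600$. Up to logarithmic factors, the entropy rate that Siegel and Xu (2022) obtained by incremental selection in Hilbert space is therefore attainable by incremental selection in every norm.

## V. Conclusions

Three statements summarize the price of growing a network under an $L^\infty$ threshold:

(a) For every dictionary, one algorithm attains the best approximation rate up to logarithmic factors, and one such factor is necessary.

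(b) Competing with the smallest network for the particular data squares the size in general.

(c) For a dyadic dictionary, that competition costs only the logarithm of the number of scales.

Several questions remain. The best power of $L$ in Eq. (9) lies between one and five, and the constants have not been optimized. The work is polynomial in $N$, which in Examples 1 and 2 is exponential in the input dimension. Finally, we have bounded the number of changes of structure, but not the number of times the weights are refitted.

## VI. Appendices

### A. Appendix 1

We prove Lemma 1. A set $A$ of coordinates is *$t$-shattered* by $U$ if there are levels $r_a$ such that, for every choice of signs $\xi_a$, some $u\in U$ satisfies $\xi_a(u(a)-r_a)\ge t$ for all $a\in A$.

We use the following theorem of Alon *et al.* (1997); see Anthony and Bartlett (1999, Theorem 12.8). *If $U\subset[-1,1]^N$ does not $(\alpha/4)$-shatter any set of more than $d$ coordinates, where $N\ge2$ and $0<\alpha\le1$, then $U$ can be covered by $\exp[C(d+1)\ln^2(2N/\alpha)]$ sup-norm balls of radius $\alpha$.*

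Suppose that $A$ is $t$-shattered. Given $c$, let $u^+$ and $u^-$ realize the signs of $c$ and of $-c$. By Eq. (3),

$$2t\sum_{a\in A}|c_a|\le\sum_{a\in A}c_a[u^+(a)-u^-(a)]\le2\Big\|\sum_{a\in A}c_a\theta_a\Big\|_\infty.$$

Hence $|A|\le d(t)$, and the first inequality in Eq. (4) follows.

Now let $V$ be the span of $d=d(\alpha)$ nodes satisfying Eq. (2). It has dimension $d$, and its ball $V_\alpha$ of radius $\alpha$ lies in $F_1$. A cover of $V_\alpha$ by balls of radius $\alpha/4$ yields a cover by as many balls of radius $\alpha/2$ with centers in $V$. Comparing volumes shows that it has at least $2^d$ members. This proves the last assertion of the lemma.

Put $m=m^*(\alpha/8)$. Each element of $V_\alpha$ is within $\alpha/8$ of a function of norm at most $9\alpha/8$ in one of at most $N^m$ spaces, each of dimension at most $m$. In each space, those functions are covered by $19^m$ balls of radius $\alpha/8$. Therefore $2^d\le(19N)^m$. ∎

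### B. Appendix 2

We prove Theorem 1 in seven steps. Put

$$\alpha=\gamma/100,\qquad \tau=3\alpha,\qquad K=\lceil\log_2(34/\gamma)\rceil,\qquad \mathcal H=\mathcal H(\alpha).$$

Note that $2^K\tau\ge1$.

**(a) The algorithm does not halt on admissible data.** Suppose that $Z_l$ is admissible. A single $g^*$ then fits all earlier data as well, so Eq. (7) holds with the same $p$ for every certificate up to instant $l$.

A pass of Step 4 increases $\ln W$ by less than $\gamma/2$. Since $\ln(1+t)\ge t\ln2$ on $[0,1]$, it increases $\sum_ap_a\ln w_a$ by more than $\gamma\ln2$. After $T$ passes,

$$T\gamma\ln2\le\sum_ap_a\ln w_a\le\ln W\le\ln N+T\gamma/2.$$

Thus $T<(6/\gamma)\ln N$, and the halting condition is never met.

**(b) Phases.** On any data, the limit on the number of passes ensures that $N\le W\le N^4$. A round belongs to *phase* $b$ if $2^bN\le W<2^{b+1}N$ at its draw. There are at most $M=4\log_2N$ phases.

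Fix a phase and an integer $n\ge1$. Let $\Omega$ be the event that this phase contains at least $n$ rounds. We shall prove

$$\Pr(\Omega)\le2\exp\Big(\mathcal H-\frac n{16K}\Big). \tag{10}$$

This suffices. Take $n=\lceil16K(\mathcal H+\ln(2M/\beta))\rceil$. With probability at least $1-\beta$, every phase then has at most $n-1$ rounds, which gives Eq. (8).

For the $j$th round of the phase, let $h_j$ be the certificate, $P_j$ the distribution used in Step 5, and $a_j$ the node drawn. On $\Omega$, let $\pi_a$ be the value of $w_a/W$ at the $n$th draw. Priorities never decrease, and $W$ changes by less than a factor of two within a phase. Together with Step 4 and Eq. (7), this gives

$$P_j(a)\le\frac4\gamma\,\pi_a|h_j(a)|,\qquad |h_i(a_j)|\le\alpha\quad(j<i\le n). \tag{11}$$

**(c) A supermartingale.** Let $A_j$ be any set of nodes determined before the $j$th draw. Let $\nu$ count the indices $j\le n$ with $a_j\in A_j$. For $0\le z<1$, with the convention $0^0=1$,

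$$\mathbb E\Big[\mathbf 1_\Omega\,z^{\nu}\exp\Big((1-z)\sum_{j\le n}P_j(A_j)\Big)\Big]\le1. \tag{12}$$

Indeed, given everything before the $j$th draw, the factor $z^{\mathbf 1[a_j\in A_j]}$ has mean

$$1-(1-z)P_j(A_j)\le e^{-(1-z)P_j(A_j)}.$$

Whether the round occurs is also determined before its draw. Assign the factor one to rounds that do not occur. The product is then a nonnegative supermartingale starting at one. This remains true however the data depend on the past.

**(d) Three kinds of pairs.** Work on $\Omega$. Give the pair $(j,a)$ the mass $P_j(a)$, so that the total mass is $n$. Call the pair

- a *spike* if $|h_j(a)|\ge2\tau n$;
- *recurrent* if $\sum_{j<i\le n}|h_i(a)|\ge2\tau n$;
- *terminal* if it is neither.

Fix $a$. If $(j,a)$ is its earliest terminal pair, then $\sum_{j\le i\le n}|h_i(a)|<4\tau n$. By Eq. (11), the total mass of the terminal pairs is therefore at most

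$$\frac4\gamma\cdot4\tau n\sum_a\pi_a=0.48\,n.$$

Consequently, either the spikes or the recurrent pairs have mass at least $n/4$.

**(e) Spikes are rare.** This step uses the triangular structure familiar from greedy algorithms (Binev *et al.*, 2011). Let $A_j=\{a:|h_j(a)|\ge2\tau n\}$, and consider the $2^\nu$ vectors

$$\frac1n\sum_{j:\,a_j\in A_j}\xi_jh_j,\qquad \xi_j=\pm1.$$

They all belong to $U$. Suppose that two sign patterns first differ at index $j$. By Eq. (11), the corresponding vectors differ at coordinate $a_j$ by at least $4\tau-2\alpha>2\alpha$. No ball of radius $\alpha$ contains two of them, so $2^\nu\le e^{\mathcal H}$.

Equation (12) with $z=1/2$ now yields

$$\Pr(\Omega,\ \text{spike mass}\ge n/4)\le\exp(\mathcal H-n/8). \tag{13}$$

**(f) A random test vector.** There is a random vector $\lambda\in\mathbb R^n$ with $\sum|\lambda_i|\le1$ such that, for every $v\in[-1,1]^n$,

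$$\sum_i|v_i|\ge2\tau n\quad\Longrightarrow\quad\Pr_\lambda\Big(\Big|\sum_i\lambda_iv_i\Big|>\tau\Big)\ge\frac1{4K}. \tag{14}$$

We construct it by sampling at geometric rates, as in Indyk and Woodruff (2005). Choose $r$ uniformly from $\{0,\dots,K-1\}$. Draw $2^r$ independent uniform indices $i_t\in\{1,\dots,n\}$, with repetition allowed, and independent fair signs $\xi_t$. Put $\lambda=2^{-r}\sum_t\xi_te_{i_t}$, where the $e_i$ are the coordinate vectors.

Let $q_r$ be the fraction of indices with $|v_i|>2^r\tau$. Integrating the distribution function of $|v_i|$ and using $2^K\tau\ge1$, we get

$$2\tau\le\frac1n\sum_i|v_i|\le\tau+\sum_{r<K}2^r\tau q_r.$$

Hence $\sum_{r<K}\min(1,2^rq_r)\ge1$.

Given $r$, some sampled index has $|v_{i_t}|>2^r\tau$ with probability

$$1-(1-q_r)^{2^r}\ge\tfrac12\min(1,2^rq_r).$$

Whatever the other signs are, at least one of the two values of $\xi_t$ then makes $|\sum\lambda_iv_i|>\tau$. Averaging over $r$ proves Eq. (14).

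**(g) Recurrent pairs are rare.** First fix a deterministic $\lambda$ with $\sum|\lambda_i|\le1$. On $\Omega$, define

$$G_j=\sum_{j<i\le n}\lambda_ih_i,\qquad Y_\lambda=\sum_{j=1}^nP_j\{a:|G_j(a)|>\tau\}.$$

The vector $G_j$ depends on the future, so Eq. (12) cannot be applied to it directly. It is, however, the difference between $G_0\in U$ and a partial sum that is known before the $j$th draw.

Fix a cover of $U$ by $e^{\mathcal H}$ balls of radius $\alpha$. For each center $\phi$, put

$$A_j^\phi=\Big\{a:\Big|\phi(a)-\sum_{i\le j}\lambda_ih_i(a)\Big|>2\alpha\Big\}.$$

This set is determined before the $j$th draw.

On $\Omega$, some center $\phi$ is within $\alpha$ of $G_0$. For that center, $\phi-\sum_{i\le j}\lambda_ih_i$ is within $\alpha$ of $G_j$ for every $j$. Two consequences follow:

- Equation (11) gives $|G_j(a_j)|\le\alpha$, so $a_j\notin A_j^\phi$ for every $j$.
- The set $\{a:|G_j(a)|>\tau\}$ is contained in $A_j^\phi$.

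Apply Eq. (12) with $z=0$ to each center, and sum over the centers. We obtain

$$\mathbb E[\mathbf 1_\Omega\,e^{Y_\lambda}]\le e^{\mathcal H}.$$

Now average this inequality over the random vector of step (f). That vector is used only in the analysis and is independent of the run. Jensen's inequality gives

$$\mathbb E[\mathbf 1_\Omega\exp(\mathbb E_\lambda Y_\lambda)]\le e^{\mathcal H}.$$

For a recurrent pair $(j,a)$, apply Eq. (14) to $v_i=h_i(a)\mathbf 1[i>j]$. It shows that $\Pr_\lambda(|G_j(a)|>\tau)\ge1/(4K)$. Thus $\mathbb E_\lambda Y_\lambda$ is at least the recurrent mass divided by $4K$, and

$$\Pr(\Omega,\ \text{recurrent mass}\ge n/4)\le\exp\Big(\mathcal H-\frac n{16K}\Big). \tag{15}$$

Step (d) and Eqs. (13) and (15) prove Eq. (10). ∎

### C. Appendix 3

The three lower bounds use one observation. Let $\mathcal A_0\supset\cdots\supset\mathcal A_R$ be random sets of candidates, in which each member survives the next stage with conditional probability $1/2$. Let $\mathcal C_0\subset\cdots\subset\mathcal C_R$, where $\mathcal C_i$ is determined by the end of stage $i$. A candidate that enters at stage $i$ belongs to $\mathcal A_{i+t}$ with conditional probability at most $2^{-t}$. Therefore

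$$\mathbb E\sum_{i=0}^R|\mathcal C_i\cap\mathcal A_i|\le2\,\mathbb E|\mathcal C_R|. \tag{16}$$

In each construction the random stream is independent of the learner. A lower bound on the expected size consequently holds for some fixed stream.

*1. Proof of Theorem 3.* A function $f\in F_1$ vanishes at $0$ and has total variation at most one. Scan from the left, and insert a step that cancels the error whenever the error exceeds $\alpha$. Each step accounts for more than $\alpha$ of the variation. Hence $m^*(\alpha)\le1/\alpha$.

For the lower bound, split the nodes into $q$ consecutive blocks of length $2^R$. In each block, let $\mathcal A_0$ be the whole block and $\mathcal A_{i+1}$ the left or right half of $\mathcal A_i$, chosen at random. The target has a step of height $1/q$ at the last survivor of each block.

If $\mathcal A_i=\{u,\dots,v\}$ in the $b$th block, stage $i$ presents $(u-1,(b-1)/q)$ and $(v,b/q)$. These are exact values of the target, and they differ by more than $2\eta$. The learner must therefore hold a node in $\mathcal A_i$. Equation (16) gives at least $(R+1)/2$ nodes per block in expectation. ∎

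*2. Proof of Theorem 4(a).* The learner ranks all sets of $s$ nodes at random. It always uses the best-ranked set that still fits the data.

List the sets by the instant at which they cease to fit, latest first. The $i$th set in this list is used only if it outranks the preceding $i-1$, which has probability $1/i$. The expected number of sets used is at most $1+\ln\binom Ns\le1+s\ln N$. ∎

*3. Proof of Theorem 4(b).* Put

$$t=\lfloor s^2(\log_2N)/1024\rfloor,\qquad R=\lfloor s(\log_2N)/16\rfloor.$$

Then $t\le\sqrt N/16$. Choose $2^R$ candidates independently and uniformly from $\{1,\dots,N\}^s$. Say that a set $T$ of nodes *captures* a candidate if more than $s/4$ of its entries lie in $T$.

A set of size $t$ captures a given candidate with probability at most $2^s(t/N)^{s/4}\le N^{-s/8}$. The probability that some such set captures $r$ candidates is at most $N^{t-sr/16}$, which is less than one when $r>16t/s$. We may therefore fix the candidates so that every set of at most $t$ nodes captures at most $16t/s$ of them.

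Let $X$ consist of all sets $T$ of at most $t$ nodes, and put $\theta_a(T)=\mathbf 1[a\notin T]$. Start with all candidates, and keep a uniformly random half at each stage. Stage $i$ presents $(T,1)$ for every $T\in X$ that captures no member of $\mathcal A_i$. The average of the $s$ nodes of the last survivor fits all these data within $1/4$.

Suppose that $|S|\le t$ at the end of stage $i$. Every network on $S$ vanishes at the input $T=S$. Since the error is below one, that input was not presented. Hence $S$ captures a member of $\mathcal A_i$.

Let $\mathcal C_i$ be the set of candidates captured at that time, counting only the learner's first $t$ nodes. By Eq. (16),

$$(R+1)\Pr(\text{final size}\le t)\le\frac{32t}{s}\le\frac{R+1}2.\qquad∎$$

*4. Proof of the lower bound in Theorem 5.* Split $[0,1)$ into $s$ equal blocks, and rescale each to $[0,1)$. In each block the target is the indicator of $[0,2^{-j})$, where $j\in\{1,\dots,2^R\}$ is selected by random halving as in part 1. Put $x^{(i)}=2^{-i-1}$.

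When the surviving values of $j$ are $u,\dots,v$, present $(x^{(u-1)},0)$ and $(x^{(v)},1)$. The learner must hold a dyadic interval containing exactly one of these two inputs.

Give the interval $[0,2^{-i})$ the label $i$. Any other dyadic interval in the block contains at most one point $x^{(i)}$; if it contains one, give it the labels $i$ and $i+1$. A separating interval then has a label in $\{u,\dots,v\}$. By Eq. (16), the expected number of labels is at least $(R+1)/2$. The expected number of nodes is therefore at least $(R+1)/4$ per block. ∎

### D. Appendix 4

We prove the upper bound in Theorem 5.

**(a) Reduction to chains.** The learner keeps a set $\mathcal Q$ of cubes, initially $\{X\}$, together with all $D$ nodes of each. Assign every input to the smallest cube of $\mathcal Q$ containing it. The available networks can be chosen to equal an arbitrary polynomial of the given degree on each resulting region.

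If no such network fits within $\varepsilon$, the data in some region cannot be fitted by one polynomial. By Helly's theorem, at most $D+1$ of those data already show this. They can be found by linear programming.

Consider the cubes that contain some, but not all, of these points. None of them is in $\mathcal Q$. Every network that fits the data uses at least one of them, since otherwise it would agree with a single polynomial on all the points.

Assign each of these cubes to the first of the points that it contains. This splits them into at most $D+1$ disjoint *chains*. Each chain consists of nested cubes of consecutive positive scales and ends at scale $J$.

**(b) The insertion rule.** Process the chains one at a time. For a chain $P$, let $P'$ consist of its cubes that have appeared in earlier chains. Add to $\mathcal Q$

- the largest cube of $P$;
- the smallest cube of $P'$;
- the cube of $P'$ whose scale is divisible by the highest power of two.

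Omit the last two if $P'$ is empty. The third choice is the rule of Even and Smorodinsky (2014) for intervals. Each chain is disjoint from $\mathcal Q$ just before it is processed.

The largest cube of every earlier chain is in $\mathcal Q$, and hence outside $P$. Therefore:

(∗) If an earlier chain contains a cube of $P$, it contains all larger cubes of $P$.

**(c) Each cube lies in few chains.** Fix a cube $Q$. Let $P_0$ be the first chain containing it, and let $P$ be a later one. We claim that every cube of $P'$ inside $Q$ belongs to $P_0$.

Suppose not. Follow $P$ and $P_0$ down from $Q$. Let $Q_1$ be their last common cube and $Q_2$ the next cube of $P$. By (∗), $Q_2\in P'$.

Let $P_1$ be the first chain containing $Q_2$. By (∗) it contains $Q_1$ and $Q$, so it came after $P_0$. When $P_1$ was processed, $Q_1$ had already appeared and $Q_2$ had not. Applying (∗) to $P_1$ shows that $Q_1$ was the smallest cube of $P_1'$. Thus $Q_1$ was added to $\mathcal Q$, which contradicts $Q_1\in P$. This proves the claim.

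Consequently, $P'$ is a run of consecutive cubes through $Q$ on one fixed line of descent, formed by $P_0$ and the ancestors of $Q$. Suppose that the third rule selects a scale divisible by exactly $2^t$. It is the only multiple of $2^t$ in the run, since two consecutive multiples would include a multiple of $2^{t+1}$. It is therefore the scale of $Q$ rounded up or down to a multiple of $2^t$.

There are at most $2(\log_2J+1)$ such cubes on the line. Each is selected at most once, because it then belongs to $\mathcal Q$. Counting $P_0$, the cube $Q$ lies in at most $2\log_2J+3$ chains.

**(d) The count.** Fix a network of $s$ nodes that fits $Z_l$. By (a), every failure up to instant $l$ produces a chain through one of its cubes. By (c), there are at most $s(2\log_2J+3)$ failures. Each adds at most $3(D+1)$ cubes, with $D$ nodes per cube. ∎
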